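# A short convergence proof for adaptive dynamic programming with a Lyapunov function constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the adaptive dynamic programming (ADP) scheme of Göhrt, Osinenko and Streif, in which an actor and a critic follow gradient flows with time-varying gains. Their convergence theorem states that suitable gains bring both within prescribed distances of their moving optima. It assumes a stabilizing feedback with a Lyapunov function, a strongly convex input penalty, and a persistently excited closed-loop trajectory defined for all time. A short proof is given in the same setting. Each gain is taken proportional to one plus the norm of a drift term, which reduces the theorem to a single scalar inequality. With constant tolerances, the vicinities are reached in finite time. With vanishing tolerances, and hence unbounded gains, the errors tend to zero. The gains are explicit and free of inverse Hessians whenever the derivatives used in the original gains exist.

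## I. Introduction

Let a plant be described by the control-affine model

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

and let its performance be measured by the integral of a utility $r(x,u)$ over an infinite horizon. In ADP, a *critic* fits a parametric model of the value function, and an *actor* selects the input from that model [2]. Göhrt, Osinenko and Streif [1] constrain the actor by a Lyapunov function and update actor and critic by gradient descent. Their main result [1, Theorem 2] asserts that gains exist for which both approach prescribed vicinities of their optima.

The proof in [1], the only one known to the present author, adds the two squared gradient norms into one Lyapunov function. It estimates each summand through function values, and then runs an invariance argument over eleven auxiliary sets. One of its sign conclusions does not follow from the preceding estimate (see Section V).

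Tracking a moving minimizer is a well-studied problem. Error bounds for the plain gradient method are given in [3]. For contracting flows, [4, Theorem 2] bounds the residual by a differential inequality of the kind used below. Its asymptotic form needs a uniform bound on the drift, which the setting of [1] does not provide. In [5], the gradient is regulated using the inverse Hessian, and a normalized correction dominates a bounded prediction error. A discrete-time gradient step scaled by the time variation of the cost is studied in [6]. Dominating a disturbance by a gain is the classical idea of Lyapunov redesign [7], [8, Ch. 14], and shrinking tolerances are familiar from funnel control [9].

The contribution of this note is a choice of gains for which that classical idea proves the theorem of [1] directly. The drift terms, and the use of gradients to measure the errors, are taken from [1]. Actor and critic are treated separately, so no joint Lyapunov function or invariance argument is needed. No lemma of [1] is used. As in [1], the result concerns persistently excited trajectories that are defined for all time.

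Sections II and III fix the setting. Section IV contains the gains, the proof and a supplementary feasibility result. Section V compares the argument with the original one.

## II. Preliminaries

Subscripts denote partial derivatives, $\|\cdot\|$ is the Euclidean norm, and $A\succeq\sigma I$ means that $A-\sigma I$ is positive semidefinite. The functions $f$ and $g$ are of class $\mathcal C^1$.

**Assumption 1.** There are a feedback $v\in\mathcal C^1$, a radially unbounded Lyapunov function $V\in\mathcal C^2$ and a positive definite $k\in\mathcal C^1$ with $V_x^\top(f+gv)\le -k$.

The utility is $r=q(x)+p(u)$. Here $q$ is continuous and positive definite, and $p\ge0$ is of class $\mathcal C^2$ with $p_{uu}\succeq m_1I$, $m_1>0$. The critic is $w^\top\varphi(x)$, where $\varphi:\mathbb R^n\to\mathbb R^d$ is of class $\mathcal C^1$. The barrier $B$ is a convex $\mathcal C^2$ function on $(-\infty,0)$ that tends to infinity at $0$. Its weight $\mu(t)$ is positive, decreasing and of class $\mathcal C^1$.

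One elementary fact is needed. Let $F_{yy}\succeq\sigma I$ on an open convex set, with $\sigma>0$. Integrating the Hessian along a segment gives

$$(y-c)^\top\big(F_y(y)-F_y(c)\big)\ge\sigma\|y-c\|^2. \tag{2}$$

If $y^*$ minimizes $F$, then (2) with $c=y^*$ and the Cauchy–Schwarz inequality yield

$$\sigma\|y-y^*\|\le\|F_y(y)\|. \tag{3}$$

## III. Problem statement

Fix $\gamma,T>0$ and write

$$\dot\varphi:=\varphi_x(f+gu),\qquad \Lambda:=w^\top\dot\varphi+r,\qquad z:=V_x^\top(f+gu)+k.$$

The actor and critic costs are

$$\bar\Lambda(x,u,w,t):=\Lambda+\mu(t)B(z-\gamma),\qquad J(w,t):=\int_{t-T}^t\Lambda^2(x(\tau),u(\tau),w)\,\mathrm d\tau,$$

where $\bar\Lambda$ is defined for $z<\gamma$. Let $u^*(t)$ minimize $\bar\Lambda(x(t),\cdot,w(t),t)$ and let $w^*(t)$ minimize $J(\cdot,t)$. The update rules are

$$\dot u=-\alpha\bar\Lambda_u,\quad u(0)=v(x(0)),\qquad \dot w=-\beta J_w. \tag{4}$$

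A *solution* is a $\mathcal C^1$ triple $(x,u,w)$ that satisfies (1) and (4). In particular, $z<\gamma$ along it. The first window is filled by a continuous history of $(x,u)$ on $[-T,0]$.

**Assumption 2** (Persistence of excitation). For a given $\delta_1>0$ and all $t\ge0$,

$$H(t):=\int_{t-T}^t\dot\varphi\dot\varphi^\top\mathrm d\tau\succeq\delta_1I.$$

Here, as in [1], this is a hypothesis on the closed-loop trajectory, and it presupposes that the trajectory exists for all $t\ge0$.

The task is to find $\alpha$ and $\beta$ that make $\|u-u^*\|$ and $\|w-w^*\|$ asymptotically no larger than given tolerances $\varepsilon_1$ and $\varepsilon_2$. These are constants in [1]. Below, they may be any positive, continuous, nonincreasing functions of $t$.

## IV. Update rules and analysis

### A. Convexity analysis

Since $\dot\varphi$ and $z$ are affine in $u$, and $\Lambda$ is affine in $w$,

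$$\bar\Lambda_{uu}=p_{uu}+\mu B''z_uz_u^\top\succeq m_1I,\qquad J_{ww}=2H\succeq2\delta_1I. \tag{5}$$

The set $\{u:z(x,u)<\gamma\}$ is open and convex, and it contains $v(x)$. On this set, $\bar\Lambda$ tends to infinity at the boundary and as $\|u\|\to\infty$. Hence $u^*$ exists and is unique. By (5), the same is true of $w^*$, and (3) applies to both costs.

### B. Update rules

Define the drift terms

$$D_1:=\bar\Lambda_{ux}\dot x+\bar\Lambda_{uw}\dot w+\bar\Lambda_{ut},\qquad D_2:=2\Big[\dot\varphi(\tau)\,\Lambda(x(\tau),u(\tau),w(t))\Big]_{\tau=t-T}^{\tau=t}.$$

The term $D_1$ is available when $\varphi_xg\in\mathcal C^1$, a condition that [1] uses tacitly in forming $\bar\Lambda_{ux}$. By the chain rule and (4),

$$\frac{\mathrm d}{\mathrm dt}\bar\Lambda_u=-\alpha\bar\Lambda_{uu}\bar\Lambda_u+D_1,\qquad \frac{\mathrm d}{\mathrm dt}J_w=-\beta J_{ww}J_w+D_2. \tag{6}$$

The proposed gains are

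$$\alpha:=\frac{1+\|D_1\|}{m_1^2\,\varepsilon_1},\qquad \beta:=\frac{1+\|D_2\|}{4\delta_1^2\,\varepsilon_2}. \tag{7}$$

They are evaluated online in the order $\beta,\dot w,\alpha$. Neither depends on $\dot u$, so there is no algebraic loop.

### C. Convergence analysis

**Lemma 1.** *Let $\sigma>0$ and let $\eta(t)>0$ be nonincreasing. Suppose that a $\mathcal C^1$ function $y$ on an interval satisfies*

$$\dot y=-\frac{1+\|D\|}{\sigma\eta}\,h+D,$$

*where $D(t)$ and $h(t)$ are vectors with $y^\top h\ge\sigma\|y\|^2$ whenever $\|y\|>\eta$. Then, for all $s\le t$,*

$$\|y(t)\|\le\max\{\eta(s),\ \|y(s)\|-(t-s)\}. \tag{8}$$

*In particular, $\limsup_{t\to\infty}\|y\|\le\lim_{t\to\infty}\eta$ if the interval is $[0,\infty)$.*

*Proof.* Whenever $\|y\|>\eta$,

$$\frac{\mathrm d}{\mathrm dt}\|y\|=\frac{y^\top\dot y}{\|y\|}\le-(1+\|D\|)\frac{\|y\|}{\eta}+\|D\|\le-1.$$

Suppose that $\|y(t)\|>\eta(s)$. Followed backwards from $t$ to $s$, the norm grows as long as it exceeds $\eta(s)$, so it never comes down to $\eta(s)$. The displayed inequality therefore holds on all of $[s,t]$, and integration gives (8). For the last claim, let $t\to\infty$ and then $s\to\infty$. ∎

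**Theorem 1** (cf. [1, Theorem 2]). *In the setting of Sections II and III, let Assumption 1 hold. There exist positive continuous feedback gains $\alpha,\beta$ such that every solution on $[0,\infty)$ that satisfies Assumption 2 obeys*

$$\limsup_{t\to\infty}\|u-u^*\|\le\lim_{t\to\infty}\varepsilon_1,\qquad \limsup_{t\to\infty}\|w-w^*\|\le\lim_{t\to\infty}\varepsilon_2.$$

*If $\varphi_xg\in\mathcal C^1$, the gains (7) have this property.*

*Proof.* *Critic.* By (5)–(7), Lemma 1 applies to $y=J_w$ with $\sigma=2\delta_1$ and $\eta=2\delta_1\varepsilon_2$. By (3), $\|w-w^*\|\le\|y\|/(2\delta_1)$.

*Actor, $\varphi_xg\in\mathcal C^1$.* By (5)–(7), Lemma 1 applies to $y=\bar\Lambda_u$ with $\sigma=m_1$ and $\eta=m_1\varepsilon_1$. By (3), $\|u-u^*\|\le\|y\|/m_1$.

This settles the case treated by the argument in [1]. The statement of [1] asks only for $\varphi\in\mathcal C^1$, and one smoothing step covers the difference.

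*Actor, general $\varphi\in\mathcal C^1$.* The only term of $\bar\Lambda_u$ that may fail to be differentiable is $\ell:=g^\top\varphi_x^\top w$. By Whitney's approximation theorem [10, Theorem 6.21], a continuous map between Euclidean spaces can be approximated by a smooth one within any positive continuous error bound. Choose a smooth $\tilde\ell(x,w,t)$ with $\|\tilde\ell-\ell\|\le m_1\varepsilon_1/3$.

Let $U(x,\lambda,\mu)$ minimize $\lambda^\top u+p(u)+\mu B(z-\gamma)$ over $u$. By (5) and the implicit function theorem, $U\in\mathcal C^1$. The point $c:=U(x,\tilde\ell,\mu)$ satisfies $\bar\Lambda_u(c)=\ell-\tilde\ell$, so (3) gives $\|c-u^*\|\le\varepsilon_1/3$.

Put $y:=u-c$, so that $\dot y=-\alpha\bar\Lambda_u(u)-\dot c$. For $\|y\|>2\varepsilon_1/3$, (2) gives

$$y^\top\bar\Lambda_u(u)\ge m_1\|y\|^2-\tfrac13m_1\varepsilon_1\|y\|\ge\tfrac12m_1\|y\|^2.$$

Take $\alpha:=3(1+\|\dot c\|)/(m_1\varepsilon_1)$, which does not depend on $\dot u$. Lemma 1 applies with $\sigma=m_1/2$ and $\eta=2\varepsilon_1/3$. The bound $\|u-u^*\|\le\|y\|+\varepsilon_1/3$ finishes the proof. ∎

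**Remark 1.** For constant tolerances, (8) with $s=0$ shows that the vicinities are entered in finite time and never left afterwards. For tolerances that tend to zero, both errors converge to zero. The latter choice gives the statement of [1] literally, with limits in place of upper limits, at the price of unbounded gains.

**Remark 2.** Continuity of $q$ and of $\dot\mu$ is not listed in [1], and is assumed here only for convenience. Suppose that $q$ is measurable and locally bounded, and that the decreasing function $\mu$ is merely differentiable. Then the gains are measurable and each $y$ above is locally absolutely continuous. The proof is unchanged, with derivatives taken almost everywhere. The initial history is also immaterial, since (8) can be started at $s=T$.

### D. Feasibility analysis

The following supplement is not needed for Theorem 1. It shows that, under excitation, a solution can cease to exist only if the target $w^*$ itself escapes in finite time.

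With the gains above, the closed loop is a retarded functional differential equation whose right-hand side is continuous where $z<\gamma$. Such an equation has a local solution through every point of its open domain [11, Ch. 2]. This applies at $t=0$, where $z\le0$.

**Proposition 1.** *Let Assumption 1 hold and use the gains of Theorem 1. Consider a solution on $[0,t_f)$, $t_f<\infty$, along which $H\succeq\delta_1I$ and $w^*$ is bounded. Then $\sup z<\gamma$, and the solution extends beyond $t_f$.*

*Proof.* Since $\dot V=z-k<\gamma$, the state $x$ is bounded. The applications of (8) above are valid on $[0,t_f)$ and bound $w-w^*$ and $u-u^*$. Thus $w$ is bounded. Since $z(x,v(x))\le0$, the gradient $\bar\Lambda_u$ at $v(x)$ is bounded. By (3), $u^*$ is bounded, and so is $u$.

Whenever $z\ge\gamma/2$,

$$\gamma/2\le z(x,u)-z(x,v)=z_u^\top(u-v),$$

so $\|z_u\|$ has a positive lower bound at such times. Now consider

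$$\dot z=z_x^\top\dot x-\alpha\big(z_u^\top\Lambda_u+\mu B'(z-\gamma)\|z_u\|^2\big).$$

The terms $z_x^\top\dot x$ and $z_u^\top\Lambda_u$ are bounded, while $\alpha$ and $\mu$ have positive lower bounds. By convexity, $B'$ tends to infinity at $0$. Hence there is $\kappa\in(0,\gamma/2)$ such that $\dot z<0$ whenever $z\ge\gamma-\kappa$. Since $z\le0$ initially, $z\le\gamma-\kappa$ throughout.

The solution therefore stays in a compact subset of $\{z<\gamma\}$, and its derivative is bounded. It has a limit at $t_f$, from which it can be continued. ∎

The repulsion mechanism is that of [1, Lemma 3], where $x$ is held fixed. Here the motion of $x$ is taken into account.

## V. Discussion

With $\xi:=\bar\Lambda_u^\top D_1$, the actor gain in [1, (41)] is $4\xi^2/(m_1^3\varepsilon_1^2)$. The resulting estimate [1, (42)] reads

$$\frac{\mathrm d}{\mathrm dt}\,\frac12\|\bar\Lambda_u\|^2\le\xi-\frac{\|u-u^*\|^2}{\varepsilon_1^2}\,\xi^2.$$

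The right-hand side is nonnegative for $0\le\xi\le\varepsilon_1^2/\|u-u^*\|^2$, so it does not give a decrease whenever $\|u-u^*\|>\varepsilon_1$. At $\xi=0$ the gain vanishes altogether. The critic estimate has the same form. The theorem of [1] asserts only the existence of gains, and no claim is made here about those particular formulas.

The gains (7) are built from the same drift terms. The term $\|D_i\|$ dominates the drift, and the constant $1$ supplies strict decrease. Each estimate holds whatever the other update does, which is why the coupling of actor and critic needs no separate analysis.

The gains (7) involve neither the optima nor an inverse Hessian. The actor gain for general $\varphi\in\mathcal C^1$ requires the map $U$ and serves only to establish existence.

## VI. Conclusion

The convergence theorem of [1] was derived from one scalar inequality, applied once to the critic and once to the actor. The setting is that of [1], including persistent excitation along a trajectory defined for all time. The same inequality gives finite-time entry into the vicinities for constant tolerances, and exact asymptotic tracking for vanishing ones.

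## References

[1] T. Göhrt, P. Osinenko, and S. Streif, "Adaptive dynamic programming using Lyapunov function constraints," arXiv:2610.12110, 2026.

[2] F. L. Lewis and D. Vrabie, "Reinforcement learning and adaptive dynamic programming for feedback control," *IEEE Circuits Syst. Mag.*, vol. 9, no. 3, pp. 32–50, 2009.

[3] A. Yu. Popkov, "Gradient methods for nonstationary unconstrained optimization problems," *Autom. Remote Control*, vol. 66, no. 6, pp. 883–891, 2005.

[4] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, "Time-varying convex optimization: A contraction and equilibrium tracking approach," arXiv:2305.15595.

[5] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, vol. 63, no. 7, pp. 1973–1986, 2018.

[6] M. Rostami and S. S. Kia, "Time-varying convex optimization with $O(n)$ computational complexity," arXiv:2410.15009.

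[7] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 26, no. 5, pp. 1139–1144, 1981.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[9] A. Ilchmann, E. P. Ryan, and S. Trenn, "Tracking control: Performance funnels and prescribed transient behaviour," *Syst. Control Lett.*, vol. 54, 2005.

[10] J. M. Lee, *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.

[11] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.
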